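\documentclass[12pt]{amsart}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[a4paper, margin=2.7cm]{geometry}
\usepackage{amsmath, amsthm, amsfonts, amssymb}
\usepackage{mathrsfs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newcommand{\calL}{\mathcal{L}}
\newcommand{\MR}{\mathrm{MR}}
\newcommand{\sMR}{\mathscr{MR}}
\newcommand{\sO}{\mathscr{O}}
\newcommand{\one}{\mathbf{1}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title[Invariance of admissible observation operators]
{A short proof of an invariance theorem for admissible observation
operators in the setting of maximal regularity}
\author{Claude}
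\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $A(\cdot)$ be a bounded family of operators with constant domain and
maximal $L^\mu$-regularity on a compact time interval, where $1<\mu<\infty$.
Let $P(\cdot)$ be a bounded, strongly measurable family on the same domain
which is $L^\mu$-admissible for $A(\cdot)$. We give a short proof that
$A(\cdot)$ and $A(\cdot)+P(\cdot)$ have the same $L^\theta$-admissible
observation operators for every $1\le\theta\le\infty$. El Mennaoui, Hadd and
Kharou obtained this for $1<\theta\le\mu$ under a relative Dini condition.
We show that admissibility means continuity for the norm
$\|\dot u+Au\|_{L^1}$, and that the perturbation replaces this norm by an
equivalent one. A heat equation illustrates the case $\theta>\mu$.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

This note concerns the effect of an unbounded perturbation on the admissible
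observation operators of a non-autonomous linear system. For admissibility in
the semigroup case we refer to \cite{TW09,W89}, and for evolution families to
\cite{Kharou,S02}.

We begin with the setting. Let $X$, $D$ and $Y$ be Banach spaces, with a dense
and continuous embedding $D\hookrightarrow X$, and let $\tau>0$. The norm of
$X$ is written $\|\cdot\|$. Consider the system
\begin{equation}\label{system}
\begin{cases}
\dot u(t)+A(t)u(t)=0,\quad u(s)=x, & t\in[s,\tau],\\
y(t)=Cu(t), & t\in[s,\tau],
\end{cases}
\end{equation}
where $A(t)\in\calL(D,X)$ and $C\in\calL(D,Y)$. One calls $C$
$L^\theta$-admissible, and writes $C\in\sO^\theta_Y(A(\cdot))$, if
$\|y\|_{L^\theta(s,\tau;Y)}\le\gamma\|x\|$ with $\gamma$ independent of $s$
and of $x\in D$.

Hadd and Idrissi \cite{HI06} showed that, for semigroups, this class does not
change when an admissible operator $P$ is added to $A$. El Mennaoui, Hadd and
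Kharou \cite[Theorem 4.6]{EHK} proved the non-autonomous version. They assume
that each $A(t)$ has maximal regularity, that $A(\cdot)$ satisfies a relative
Dini condition, and that $P(\cdot)$ is $L^\mu$-admissible for some
$\mu\in(1,\infty)$. These are the conditions \textbf{(H1)} and \textbf{(H2)}
below. With $A^P(t):=A(t)+P(t)$, their conclusion is
\begin{equation}\label{goal}
\sO^\theta_Y(A(\cdot))=\sO^\theta_Y(A^P(\cdot))
\end{equation}
for $1<\theta\le\mu$. Their proof first obtains maximal regularity for
$A^P(\cdot)$ on short intervals, from the variation of constants formula, and
joins these intervals. It then takes the perturbed evolution family on a trace
space, compares it with the unperturbed one, and extends it to $X$. The
comparison gives one inclusion in \eqref{goal}. For the other, $P(\cdot)$ is
shown to be admissible for the perturbed family.

We compare the two differential operators instead. Put $Lu=\dot u+Au$ for
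functions with $u(0)=0$. The proof has two steps.
\begin{itemize}
\item[(a)] Under maximal regularity, $C$ is $L^\theta$-admissible if and only
if $\|Cu\|_{L^\theta}\le\gamma\|Lu\|_{L^1}$ for some $\gamma$ and all $u$
(Lemma \ref{criterion}).
\item[(b)] Under \textbf{(H2)}, step (a) applied to $P$ shows that
$\|Lu\|_{L^1}$ and $\|(L+P)u\|_{L^1}$ are equivalent norms. Maximal regularity
of $A^P(\cdot)$ comes out of the same estimate (Theorem \ref{norms}).
\end{itemize}
Equivalent norms have the same continuous operators, so both inclusions in
\eqref{goal} follow together. We need no trace spaces, no joining of local
solutions, no variation of constants formula, and no evolution family on $X$.
Since (b) does not involve $\theta$, we obtain \eqref{goal} for all
$\theta\in[1,\infty]$. The only quoted result in the proof is a theorem of
Arendt, Chill, Fornaro and Poupaud \cite{ACFP07} on the unperturbed equation.
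As in \cite{EHK}, it converts \textbf{(H1)} into maximal regularity of
$A(\cdot)$. We make no other use of \textbf{(H1)} in the proof.

The ingredients have precedents. For semigroups with invertible generator, on
the half-line and with $\theta=1$, criterion (a) is due to Schwenninger and
Wierzba \cite[Proposition 5.2]{SW24}; for $C=A$ see Kalton and Portal
\cite{KP08}. Those authors also argue with step functions, and our proof of the
``if'' part uses the test function of \cite{SW24}. The ``only if'' part is a
form of Duhamel's principle, related to the convolution estimates in
\cite[Proposition 3.3]{H05} and \cite{S02}. Making an $L^\mu$-admissible
perturbation small in $L^1$ by H\"older's inequality is the usual way to reach
the Miyadera--Voigt condition; see \cite{RRSV00} for that condition in the
non-autonomous case. We also use the method of continuity, which is standard
for maximal regularity (see, e.g., \cite[Theorem 2.6]{TV26}). Maximal
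regularity of the perturbed equation was obtained earlier in \cite{ABDH20} and
\cite[Theorem 3.1]{EHK}. Our contribution is a direct proof of (a) from
non-autonomous maximal regularity, and the reduction of \eqref{goal} to the
equivalence of norms in (b).

Section \ref{sec:prelim} fixes the notation and proves (a), and Section
\ref{sec:MR} proves (b). The invariance theorem is deduced in Section
\ref{sec:main}. Section \ref{sec:example} contains an example.

\section{Preliminaries on maximal regularity and admissibility}
\label{sec:prelim}

By an \emph{operator function} we mean a bounded, strongly measurable map
$C(\cdot):[0,\tau]\to\calL(D,Y)$. The letter $C$ also denotes the
multiplication operator $(Cu)(t)=C(t)u(t)$, which is bounded from
$L^p(0,\tau;D)$ to $L^p(0,\tau;Y)$. Throughout, $A(\cdot)$ and $P(\cdot)$ are
operator functions with values in $\calL(D,X)$. We write $\|\cdot\|_\theta$
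for the norm of $L^\theta(0,\tau;X)$ or of $L^\theta(0,\tau;Y)$. For
$p\in(1,\infty)$ we use the Banach spaces
\[
\MR_p(a,b):=W^{1,p}(a,b;X)\cap L^p(a,b;D),\qquad
E_p:=\{u\in\MR_p(0,\tau):u(0)=0\}.
\]
Their elements are continuous with values in $X$.

\begin{definition}
We say that $A(\cdot)$ has \emph{maximal $L^p$-regularity}, and write
$A(\cdot)\in\sMR_p(0,\tau)$, if the problem $\dot u+Au=f$, $u(a)=0$, has
exactly one solution in $\MR_p(a,b)$ whenever $0\le a<b\le\tau$ and
$f\in L^p(a,b;X)$.
\end{definition}

For a constant function this property is independent of $p$, and one speaks of
maximal regularity of a single operator. The assumption on $A(\cdot)$ in
\cite{EHK} is the following.
\begin{itemize}
\item[\textbf{(H1)}] Each operator $A(t)$ has maximal regularity, and
\[
\|A(t)x-A(s)x\|\le\omega(|t-s|)\|x\|_D+\eta\|x\|
\qquad(x\in D,\ s,t\in[0,\tau]).
\]
Here $\eta\ge0$, the function $\omega\ge0$ is continuous, $\omega(0)=0$, and
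$\int_0^\tau(\omega(t)/t)^\nu\,dt<\infty$ for some $\nu\in(1,\infty)$.
\end{itemize}
An operator function is \emph{relatively continuous} if for each
$\varepsilon>0$ there are $\delta>0$ and $\eta\ge0$ with
$\|A(t)x-A(s)x\|\le\varepsilon\|x\|_D+\eta\|x\|$ for $x\in D$ and
$|t-s|\le\delta$. By \cite[Theorem 2.7]{ACFP07}, a relatively continuous
operator function whose values all have maximal regularity belongs to
$\sMR_p(0,\tau)$ for every $p\in(1,\infty)$. In particular,
\begin{equation}\label{ACFP}
\textbf{(H1)}\quad\Longrightarrow\quad A(\cdot)\in\sMR_p(0,\tau)
\ \text{ for all }p\in(1,\infty).
\end{equation}

In the rest of this section we assume only that $A(\cdot)\in\sMR_p(0,\tau)$
for one $p\in(1,\infty)$. Then
\[
L:E_p\to L^p(0,\tau;X),\qquad Lu:=\dot u+Au,
\]
is a bounded bijection and hence an isomorphism. Therefore
\[
W:=I-L^{-1}A
\]
is a bounded operator on $L^p(0,\tau;D)$.

This operator solves the state equation in \eqref{system}. Indeed, let
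$s\in[0,\tau)$ and $x\in D$. The function $z=L^{-1}A(\one_{[s,\tau]}x)$
vanishes on $[0,s]$, by uniqueness on that interval. Hence $u=x-z$ satisfies
$\dot u+Au=0$ on $[s,\tau]$ and $u(s)=x$. By uniqueness on $[s,\tau]$, it is the
only such function in $\MR_p(s,\tau)$. We denote it by $U(\cdot,s)x$, and we
write $U_sx$ for its extension by zero to $[0,\tau]$. Thus
\begin{equation}\label{orbit}
U_sx=W(\one_{[s,\tau]}x).
\end{equation}
Under \textbf{(H1)} this solution is independent of $p$, because the spaces
$\MR_p(s,\tau)$ are nested. The operators $U(t,s)$ are then those of
\cite{EHK}, restricted to $D$.

\begin{definition}\label{def:adm}
Let $1\le\theta\le\infty$. An operator function
$C(\cdot):[0,\tau]\to\calL(D,Y)$ is \emph{$L^\theta$-admissible for $A(\cdot)$
with constant $\gamma$} if
\begin{equation}\label{adm}
\|CU_sx\|_\theta\le\gamma\|x\|\qquad(s\in[0,\tau),\ x\in D).
\end{equation}
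The set of $C\in\calL(D,Y)$ which, as constant functions, satisfy \eqref{adm}
for some $\gamma$ is denoted by $\sO^\theta_Y(A(\cdot))$.
\end{definition}

One may also test admissibility on shorter time windows; this variant is
treated in Remark \ref{windows}. The next lemma expresses \eqref{adm} in terms
of $L$ alone.

\begin{lemma}\label{criterion}
Let $A(\cdot)\in\sMR_p(0,\tau)$ and $1\le\theta\le\infty$. An operator function
$C(\cdot)$ is $L^\theta$-admissible for $A(\cdot)$ with constant $\gamma$ if and
only if
\begin{equation}\label{apriori}
\|Cu\|_\theta\le\gamma\|Lu\|_1\qquad(u\in E_p).
\end{equation}
\end{lemma}

\begin{proof}
Passing to almost everywhere convergent subsequences and using Fatou's lemma,
we see that
\begin{equation}\label{fatou}
u_n\to u\ \text{ in }L^p(0,\tau;D)\quad\Longrightarrow\quad
\|Cu\|_\theta\le\liminf_{n\to\infty}\|Cu_n\|_\theta .
\end{equation}

Assume \eqref{adm}. Let $f\in L^p(0,\tau;D)$ and $F(t)=\int_0^tf(r)\,dr$. Then
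$F\in E_p$ and $LF=f+AF$, which means that $WF=L^{-1}f$. With $t_k=k\tau/n$,
the step functions
\[
F_n=\sum_{k=1}^{n-1}\one_{[t_k,\tau]}\,x_k,\qquad x_k:=F(t_k)-F(t_{k-1}),
\]
converge to $F$ uniformly in $D$. Hence $WF_n\to L^{-1}f$ in $L^p(0,\tau;D)$.
By \eqref{orbit} and the triangle inequality,
\[
\|CWF_n\|_\theta\le\sum_k\|CU_{t_k}x_k\|_\theta
\le\gamma\sum_k\|x_k\|\le\gamma\|f\|_1 .
\]
So $\|CL^{-1}f\|_\theta\le\gamma\|f\|_1$ by \eqref{fatou}. Since
$L^p(0,\tau;D)$ is dense in $L^p(0,\tau;X)$, a second use of \eqref{fatou}
extends this to all $f\in L^p(0,\tau;X)$. This is \eqref{apriori}.

Conversely, assume \eqref{apriori}. Fix $s\in[0,\tau)$, $x\in D$ and
$0<h<\tau-s$, and let $\chi(t)=\min\{1,(t-s)^+/h\}$. Then $u=\chi\,U_sx$ belongs
to $E_p$, and $Lu=h^{-1}\one_{[s,s+h]}U_sx$. Therefore
\[
\|CU_sx\|_{L^\theta(s+h,\tau;Y)}\le\|Cu\|_\theta
\le\frac{\gamma}{h}\int_s^{s+h}\|U(t,s)x\|\,dt .
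\]
Letting $h\downarrow0$ gives \eqref{adm}.
\end{proof}

\section{Stability of maximal regularity under admissible perturbations}
\label{sec:MR}

Fix $\mu\in(1,\infty)$, with conjugate exponent $\mu'$, and let
$A(\cdot)\in\sMR_\mu(0,\tau)$. The assumption on the perturbation is the
following.
\begin{itemize}
\item[\textbf{(H2)}] There is $c>0$ such that $\|PU_sx\|_\mu\le c\|x\|$ for all
$s\in[0,\tau)$ and $x\in D$.
\end{itemize}
In \cite{EHK} the norm is taken over $(s,\tau')$ for all $\tau'<\tau$, with the
same $c$. By monotone convergence the two formulations agree.

\begin{theorem}\label{norms}
Let $A(\cdot)\in\sMR_\mu(0,\tau)$ and let $P(\cdot)$ satisfy
\textup{\textbf{(H2)}}. Put $\lambda=(2c)^{\mu'}$ and $K=2e^{\lambda\tau}$. Then
\begin{equation}\label{equiv}
K^{-1}\|Lu\|_1\le\|(L+rP)u\|_1\le K\|Lu\|_1\qquad(u\in E_\mu,\ 0\le r\le1),
\end{equation}
and $A^P(\cdot)\in\sMR_\mu(0,\tau)$.
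\end{theorem}

\begin{proof}
Let $e_\lambda(t)=e^{-\lambda t}$. The identity
$(L+\lambda)(e_\lambda u)=e_\lambda Lu$ holds on every subinterval. It shows
that $A(\cdot)+\lambda\in\sMR_\mu(0,\tau)$, and that the corresponding
homogeneous solutions are $e^{-\lambda(t-s)}U(t,s)x$. By H\"older's inequality
and \textbf{(H2)},
\[
\int_s^\tau e^{-\lambda(t-s)}\|P(t)U(t,s)x\|\,dt
\le c\,(\lambda\mu')^{-1/\mu'}\|x\|\le\tfrac12\|x\| .
\]
So $P(\cdot)$ is $L^1$-admissible for $A(\cdot)+\lambda$ with constant
$\frac12$. Lemma \ref{criterion}, applied to the function $e_\lambda u$, gives
\[
\|e_\lambda Pu\|_1\le\tfrac12\|e_\lambda Lu\|_1\qquad(u\in E_\mu).
\]
Hence $\|e_\lambda(L+rP)u\|_1$ lies between $\frac12\|e_\lambda Lu\|_1$ and
$\frac32\|e_\lambda Lu\|_1$. Since $e^{-\lambda\tau}\le e_\lambda\le1$, this
proves \eqref{equiv}.

Lemma \ref{criterion} and \textbf{(H2)} also give $\|Pu\|_\mu\le c\|Lu\|_1$.
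Together with \eqref{equiv} this yields
\[
\|Lu\|_\mu\le\|(L+rP)u\|_\mu+c\|Lu\|_1
\le\big(1+cK\tau^{1/\mu'}\big)\|(L+rP)u\|_\mu .
\]
As $L$ is an isomorphism, $\|u\|_{E_\mu}\le M\|(L+rP)u\|_\mu$ with $M$
independent of $r\in[0,1]$. The method of continuity now applies. If
$L+rP:E_\mu\to L^\mu(0,\tau;X)$ is invertible, then its inverse has norm at
most $M$. Hence $L+r'P$ is invertible whenever $|r'-r|\,M\|P\|<1$, where
$\|P\|$ is the operator norm between these two spaces. Finitely many such steps
lead from $r=0$ to $r=1$, so $L+P$ is invertible.

Both hypotheses pass to any subinterval $[a,b]$, since the homogeneous
solutions there are restrictions of the functions $U(\cdot,s)x$. The same
argument therefore applies on $[a,b]$, and $A^P(\cdot)\in\sMR_\mu(0,\tau)$.
\end{proof}

Section \ref{sec:prelim} thus applies to $A^P(\cdot)$, with $L+P$ in place of
$L$. For $x\in D$ we write $V(\cdot,s)x$ and $V_sx$ for the perturbed solutions.

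\begin{remark}
Condition \textbf{(H2)} passes to smaller exponents. Under \textbf{(H1)} and
\textbf{(H2)}, Theorem \ref{norms} and \eqref{ACFP} therefore give
$A^P(\cdot)\in\sMR_q(0,\tau)$ for all $q\in(1,\mu]$, which is
\cite[Theorem 3.1]{EHK}. By uniqueness, $V(t,s)$ agrees on $D$ with the
perturbed family considered there.
\end{remark}

\section{Stability of admissibility of observation operators}\label{sec:main}

We come to the main result. By \eqref{ACFP}, it contains
\cite[Theorem 4.6]{EHK}.

\begin{theorem}\label{main}
Let $1<\mu<\infty$. Assume that $A(\cdot)$ satisfies \textup{\textbf{(H1)}}, or
only that $A(\cdot)\in\sMR_\mu(0,\tau)$, and that $P(\cdot)$ satisfies
\textup{\textbf{(H2)}}. Then
\[
\sO^\theta_Y(A(\cdot))=\sO^\theta_Y(A^P(\cdot))\qquad(1\le\theta\le\infty).
\]
More precisely, let $K$ be as in Theorem \ref{norms}. If an operator function
$C(\cdot)$ is $L^\theta$-admissible with constant $\gamma$ for one of
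$A(\cdot)$ and $A^P(\cdot)$, then it is $L^\theta$-admissible with constant
$K\gamma$ for the other.
\end{theorem}

\begin{proof}
By Theorem \ref{norms}, both families belong to $\sMR_\mu(0,\tau)$. By Lemma
\ref{criterion}, admissibility with constant $\gamma$ for $A(\cdot)$ and for
$A^P(\cdot)$ means, respectively, that
\[
\|Cu\|_\theta\le\gamma\|Lu\|_1\qquad\text{and}\qquad
\|Cu\|_\theta\le\gamma\|(L+P)u\|_1
\]
for all $u\in E_\mu$. By \eqref{equiv} with $r=1$, each of these inequalities
implies the other with $K\gamma$ in place of $\gamma$.
\end{proof}

\begin{remark}\label{windows}
In \cite[Definition 4.1]{EHK} admissibility is first introduced on windows of
length $\alpha>0$, and is then identified with \eqref{adm}. We do not depend on
this identification. Suppose that, for one of the two families, the output
estimate holds with constant $\gamma$ on every window
$J=[s,\min\{s+\alpha,\tau\}]$. Then Definition \ref{def:adm} is satisfied with
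any such $J$ in place of $[0,\tau]$. Theorem \ref{main}, applied on $J$, gives
the estimate on $J$ for the other family, with constant $K\gamma$.

For $\theta\le\mu$ one may even let $\alpha$ and $\gamma$ depend on $s$. Indeed,
$w=V_sx-U_sx$ lies in $E_\mu$ and satisfies $(L+P)w=-PU_sx$. So
$\|w\|_{E_\mu}\le Mc\|x\|$, which is the comparison estimate of \cite{EHK}. It
bounds the $L^\theta$-norm of the difference of the two outputs on any window.
\end{remark}

We have not needed to extend $V(t,s)$ to $X$. The extension, obtained in
\cite[Proposition 3.3]{EHK}, follows from the case $\theta=\infty$ of the
theorem. The additional bound on $U$ assumed below holds under \textbf{(H1)} by
\cite[Theorem 3.3]{Kharou}.

\begin{corollary}
In the situation of Theorem \ref{main}, suppose that $\|U(t,s)x\|\le N\|x\|$
for all $x\in D$ and $0\le s\le t\le\tau$. Then the operators $V(t,s)$, with
$V(\tau,\tau):=I$, extend to a strongly continuous evolution family on $X$, and
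$\|V(t,s)\|_{\calL(X)}\le KN$.
\end{corollary}

\begin{proof}
Apply Theorem \ref{main} with $\theta=\infty$ to the embedding $C:D\to X$.
Since $V(\cdot,s)x$ is continuous and $D$ is dense, we obtain the extension and
its bound. For $x\in D$, formula \eqref{orbit} reads
\[
V(t,s)x=x-\big[(L+P)^{-1}A^P(\one_{[s,\tau]}x)\big](t).
\]
The function in brackets depends continuously on $s$ in $E_\mu$, hence in
$C([0,\tau];X)$. So $V(t,s)x$ is jointly continuous in $(t,s)$, and by density
this holds for all $x\in X$. Finally, let $x\in D$ and $s<t$. For almost every
$r\in(s,t)$ we have $V(r,s)x\in D$, and then $V(t,r)V(r,s)x=V(t,s)x$ by
uniqueness on $[r,\tau]$. Continuity and density give this identity for all
$r\in[s,t]$ and $x\in X$.
\end{proof}

\section{An example}\label{sec:example}

We consider a heat equation with point observation, perturbed by a source
proportional to the boundary flux. Let $X=L^2(0,\pi)$ and
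$D=H^2(0,\pi)\cap H^1_0(0,\pi)$. Fix $\xi\in(0,\pi)$ and a measurable function
$b:[0,\tau]\to X$ with $\|b(t)\|=1$. For $x\in D$ put
\[
Ax=-x'',\qquad P(t)x=x'(0)\,b(t),\qquad Cx=x(\xi).
\]
The operator $A$ is positive and self-adjoint on a Hilbert space. It therefore
has maximal regularity \cite{dS64}, and the constant family $A$ satisfies
\textbf{(H1)}. Expanding $x$ in a sine series and using the Cauchy--Schwarz
inequality, we find a constant $\kappa$ such that, for $t>0$,
\begin{align*}
|(e^{-tA}x)'(0)|&\le\Big(\sum_{n\ge1}n^2e^{-2n^2t}\Big)^{1/2}\|x\|
\le\kappa\,t^{-3/4}\|x\|,\\
|(e^{-tA}x)(\xi)|&\le\Big(\sum_{n\ge1}e^{-2n^2t}\Big)^{1/2}\|x\|
\le\kappa\,t^{-1/4}\|x\|.
\end{align*}
Thus \textbf{(H2)} holds for $1<\mu<4/3$, and $C$ is $L^\theta$-admissible for
$A$ when $1\le\theta<4$. By Theorem \ref{main}, $C$ is $L^\theta$-admissible for
$A+P(\cdot)$ when $1\le\theta<4$, and in particular when $\theta=2$.

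The case $\theta=2$ cannot be reached under the restriction $\theta\le\mu$. To
see this, take $x_m=m^{-1/2}\sum_{n=1}^m\sin(n\,\cdot)$, whose norm is
$\sqrt{\pi/2}$. Then $(e^{-tA}x_m)'(0)\ge m^{3/2}/(2e)$ for $0\le t\le m^{-2}$.
Hence $\|PU_0x_m\|_\mu\ge m^{3/2-2/\mu}/(2e)$ for large $m$, and \textbf{(H2)}
fails for every $\mu>4/3$.

\end{document}
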